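# Minimum Filling in the Class-Constrained Knapsack Problem: Tight Integrality Gaps With and Without Overproduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the class-constrained knapsack problem of Xavier and Miyazawa, items are grouped in single-class compartments whose sizes must lie between $d_{\min}$ and $B=d_{\max}$. We study its configuration LP and its approximability in pseudo-polynomial time, for $n$ items of integer size. The integrality gap is $\Theta(\sqrt n)$. A randomized algorithm attains ratio $O(\sqrt n)$, and ratio $n^{1/2-\epsilon}$ is NP-hard even for unary input.

The picture changes if an item may be cut up to $c$ times, where the extra copies take space and have no value. For every fixed $c\ge2$ the gap against the one-copy LP drops to

$$\Theta\big((\log B/\log\log B)^{1/(c-1)}\big),$$

and a randomized pseudo-polynomial algorithm attains this ratio. No such algorithm can improve the exponent $1/(c-1)$ against the one-copy optimum, unless NP has randomized quasi-polynomial time algorithms.

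**Key Words:** Knapsack problem, class-constrained, minimum filling, integrality gap, sumsets.

## 1 Introduction

We study the problem G-KNAPSACK of Xavier and Miyazawa [19]. Each of $n$ items has a size, a value and a class. A compartment holds items of one class with total size in $[d_{\min},d_{\max}]$, and it needs a wall of size $d$. The goal is to place disjoint compartments of maximum total value in a knapsack of capacity $K$.

The problem comes from the two-phase cutting of steel rolls [8]. Compartments are intermediate rolls, and the machines that process them accept only a certain range of widths. The lower end of this range is the main difficulty. Xavier and Miyazawa give approximation schemes when $d_{\min}=0$ and when each class has a constant number of sizes. They also show that the full problem has no polynomial time approximation unless $P=NP$.

Their reduction is from Partition, and it shows that even one compartment is hard to find. In the application, however, widths are moderate integers, and dynamic programming finds a best compartment easily. This leaves two questions. How well can the full problem be approximated in time polynomial in $n$ and $B:=d_{\max}$? And how much does it help to fill a compartment by overproduction, that is, by cutting an ordered piece more than once?

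We say that an algorithm has *ratio $\alpha$ with $c$ copies* if it uses each item at most $c$ times and obtains (expected) value at least $\mathrm{OPT}/\alpha$. Here $\mathrm{OPT}$ is the optimum with one copy. Extra copies take space and have no value, and copies of an item may share a compartment. The limits $d_{\min}$, $d_{\max}$ and $K$ are always respected exactly.

**Results :** We determine the integrality gap of the configuration LP up to a constant factor, in terms of $n$ for one copy and in terms of $B$ for every fixed $c\ge2$. In both cases we prove hardness with the same exponent.

| Copies | Gap, and ratio of our algorithm | Ratio excluded in pseudo-polynomial time |
|---|---|---|
| $c=1$ | $\Theta(\sqrt n)$ | $n^{1/2-\epsilon}$ |
| fixed $c\ge2$ | $\Theta\big((\log B/\log\log B)^{1/(c-1)}\big)$ | $(\log B)^{1/(c-1)-\epsilon}$ |

Table 1: The algorithms are randomized and pseudo-polynomial. The first hardness result is NP-hardness. The second assumes $NP\not\subseteq BPTIME(2^{\mathrm{polylog}})$.

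With one copy the gap is $B^{\Theta(1)}$, so a second copy reduces it exponentially. This remains true if second copies may form only an $\epsilon$ fraction of the material, for any fixed $\epsilon>0$. We also show that $\Theta(\log\log B/\log\log\log B)$ copies are necessary and sufficient for a bounded gap. All lower bounds hold with one class, no walls, values equal to sizes, and $d_{\min}=d_{\max}$.

The reduction of the gap is an arithmetic effect, since in general set packing a constant number of copies leaves a polynomial gap. Our algorithm changes the compartments that it selects. A compartment has at most $B+1$ subset sums, and we deduce that it can usually replace its contested items, at exactly the same total size, by second copies of its other items.

**Related Work :** For the compartmentalized knapsack problem with bounded supplies, see the heuristics of Marques and Arenales [17] and of Hoto and Bressan [13]. We know of no earlier approximation guarantee for unrestricted G-KNAPSACK. The closest result besides [19] is due to Levin [15], who maximizes the number of bins with load in $[1,1+\Delta]$. He gives an asymptotic scheme for constant $\Delta>0$, and excludes a bounded asymptotic ratio in polynomial time when $\Delta$ is zero or part of the input. For ordinary bin packing, the configuration LP is accurate up to an additive logarithmic term [12].

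Jansen et al. [14] and Bringmann et al. [3] prove lower bounds for exact pseudo-polynomial bin packing. Like [3], we save digits by letting many constraints share them. Forcing a sum by convexity goes back to Behrend [2], and our polynomials are those that certify the neighborliness of cyclic polytopes [9].

Our algorithms use sampling with alteration, as in Bansal et al. [1]. The $O(\sqrt n)$ bound adapts the usual argument for set packing (see [11]). The exchange lemma combines a sumset inequality of Gyarmati, Matolcsi and Ruzsa [10], in the fractional form of Madiman, Marcus and Tetali [16], with a subadditive function used by Erdős and Heilbronn [6]. Our second reduction starts from a theorem of Chan [4] and follows the approach of Feige et al. [7] and Trevisan [18]. A similar gain from a second copy is known for edge-disjoint paths [5].

**Organization :** Section 2 introduces the linear program and treats one copy. Section 3 gives the algorithm for $c\ge2$. Section 4 proves the matching gaps, and Section 5 proves the hardness results.

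## 2 The Linear Program

Sizes $s_i$ are positive integers, values $v_i$ are non-negative rationals, and $K,d,d_{\min},d_{\max}$ are non-negative integers. We write $[k]=\{1,\dots,k\}$, take $\log$ to base 2, and put $L=\log(B+1)$.

A *compartment* is a nonempty multiset $C$ of items of one class such that $d_{\min}\le s(C)\le d_{\max}$ and its *width* $s(C)+d$ is at most $K$. A *pattern* is a compartment with no repeated item.

A *$c$-solution* is a list of compartments of total width at most $K$ in which each item occurs at most $c$ times altogether. The *value* of a list is the total value of the distinct items in it. Let $\mathrm{OPT}_c$ be the largest value of a $c$-solution, so that $\mathrm{OPT}=\mathrm{OPT}_1$.

The configuration LP has one variable for each pattern:

$$\mathrm{LP}=\max\Big\{\sum_C v(C)x_C\ :\ \sum_{C\ni i}x_C\le1\ \ \forall i,\quad \sum_C (s(C)+d)x_C\le K,\quad x\ge0\Big\}.$$

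Clearly $\mathrm{LP}\ge\mathrm{OPT}$. The *gap* $\gamma_c(B)$ is the supremum of $\mathrm{LP}/\mathrm{OPT}_c$ over instances with $d_{\max}\le B$ and $\mathrm{LP}>0$.

**Lemma 2.1** *An optimal $x$ with at most $n+1$ positive entries can be found in time polynomial in the input length and $B$.*

*Proof.* The dual constraints are $\sum_{i\in C}(v_i-y_i)\le z\,(s(C)+d)$. To separate them, we use the knapsack dynamic program to find, for each class and each total size up to $B$, a subset maximizing the left side. The ellipsoid method then gives an optimal basic solution. □

**Lemma 2.2** *From a list of compartments of total width at most $2K$, one can extract a sublist of total width at most $K$ with at least a third of the value.*

*Proof.* Split the list by Next Fit into groups of width at most $K$. Two consecutive groups have total width above $K$, so there are at most three groups. Take the most valuable one. □

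**Theorem 2.3** *A 1-solution of expected value at least $\mathrm{LP}/(25\min\{\sqrt n,B\})$ can be found in time polynomial in the input length and $B$.*

*Proof.* Let $\ell=\min\{\sqrt n,B\}$. Call a pattern *long* if it has more than $\ell$ items, and *short* otherwise. Let $V_1$ and $V_2$ be their respective contributions to $\mathrm{LP}$.

Long patterns exist only if $\ell=\sqrt n$, and then their variables sum to at most $n/\ell=\ell$. So the best pattern in the support of $x$ has value at least $V_1/\ell$.

Next, draw each short pattern independently with probability $px_C$, where $p=1/(4\ell)$. If the total width exceeds $2K$, discard everything. Otherwise discard each pattern that meets another drawn pattern, and apply Lemma 2.2.

Given that $C$ is drawn, it meets another drawn pattern with probability at most $p\ell=1/4$. By Markov's inequality, the other drawn patterns have total width above $K$ with probability at most $p\le1/4$. The expected value is therefore at least $pV_2/6=V_2/(24\ell)$. Return the better of the two solutions. □

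## 3 The Algorithm with Extra Copies

Sampling at a rate near $1/\log B$ leaves many contested items in a long pattern. We first show how to replace them, and then give the algorithm.

### 3.1 Exchanging the Items

For a set $X$ of items, let $\Sigma(X)=\{s(Y):Y\subseteq X\}$ and $h(X)=\log|\Sigma(X)|$. The function $h$ is monotone, and $h(X)\le L$ when $X$ is contained in a pattern. The next inequality is known [10, 16], and we include its short proof.

**Lemma 3.1** *If a random set $Z$ contains each item of $X$ with probability at most $\theta$, then $\mathbb E[h(X)-h(X\setminus Z)]\le\theta\,h(X)$.*

*Proof.* Number the items of $X$. Represent each element of $\Sigma(X)$ by the subset $Y$ of that size which minimizes $\sum_{i\in Y}2^i$. Let $Y$ be a uniformly random representative, with indicator variables $Y_i$. The conditional entropies $\eta_i=H(Y_i\mid Y_j,\ j<i)$ sum to $h(X)$.

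Fix $X'\subseteq X$. The set $Y\cap X'$ is the minimizer among the subsets of $X'$ of its size, since otherwise we could improve $Y$. It therefore takes at most $|\Sigma(X')|$ values, and

$$h(X')\ \ge\ H(Y\cap X')=\sum_{i\in X'}H(Y_i\mid Y_j,\ j<i,\ j\in X')\ \ge\ \sum_{i\in X'}\eta_i .$$

Put $X'=X\setminus Z$ and take expectations. □

In the next lemma, $Z$ is the set of items that must be removed and $F$ is the set of items that cannot be duplicated. No independence is assumed within these sets.

**Lemma 3.2 (Exchange lemma)** *Let $C$ be a pattern. Let $Z\subseteq F\subseteq C$ be random sets containing each item with probability at most $\theta_Z$ and $\theta_F$, respectively. Let $k$ be a positive integer. Independently of $(Z,F)$, let $X$ contain each item of $C$ independently with probability $1/k$. Then for every $\tau>0$, with probability at least*

$$1-\frac{\theta_F L}{\tau}-k\,2^{\tau}\theta_Z L,$$

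*there are sets $P\subseteq X\setminus F$ and $Q\subseteq X\setminus Z$ with $s(P)=s(Q)+s(Z)$.*

*Proof.* Regard $X$ as the part $X_1$ of a random partition $X_1,\dots,X_k$ of $C$, in which each item chooses its part uniformly and independently. Define

$$A=\Sigma(X\setminus Z),\qquad A_0=\Sigma(X\setminus F)\subseteq A,\qquad \lambda(y)=\frac{|(A+y)\setminus A|}{|A|}=\frac{|A\setminus(A+y)|}{|A|}.$$

We must show that $A_0$ meets $A+s(Z)$.

An element of $(A+y+y')\setminus A$ lies in $(A+y+y')\setminus(A+y)$ or in $(A+y)\setminus A$. Hence $\lambda(y+y')\le\lambda(y)+\lambda(y')$.

Given $Z$ and $X\setminus Z$, the set $A$ is fixed and the sets $Z\cap X_1,\dots,Z\cap X_k$ have the same distribution. It follows that

$$\mathbb E\,\lambda(s(Z))\le k\,\mathbb E\,\lambda(s(Z\cap X)).$$

Put $y=s(Z\cap X)$. The set $\Sigma(X)$ contains both $A$ and $A+y$, so $|\Sigma(X)|\ge(1+\lambda(y))|A|$. Since $0\le\lambda(y)\le1$,

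$$\lambda(y)\le\log(1+\lambda(y))\le h(X)-h(X\setminus Z).$$

Conditioning on $X$ and applying Lemma 3.1, we obtain $\mathbb E\,\lambda(s(Z))\le k\theta_ZL$. The same lemma gives

$$\mathbb E\log(|A|/|A_0|)\le\mathbb E[h(X)-h(X\setminus F)]\le\theta_FL .$$

By Markov's inequality, with the stated probability we have both $\lambda(s(Z))<2^{-\tau}$ and $|A_0|\ge2^{-\tau}|A|$. Then fewer than $|A_0|$ elements of $A$ lie outside $A+s(Z)$, so some element of $A_0$ lies inside. □

### 3.2 Rounding the Linear Program

Let $c\ge2$ and $k=2c$. Let $p$ be the largest number in $\{2^{-4},2^{-5},\dots\}$ such that

$$\frac{p^{\,c-1}}{(c-1)!}\,L\ \le\ \frac1{16}\log\frac1p. \tag{1}$$

The algorithm is shown in Figure 1. Step 6 needs only two subset-sum tables with $B+1$ entries each.

> ALGORITHM $Round_c(I)$
>
> 1. Compute $x$ by Lemma 2.1. Draw each pattern $C$ independently with probability $px_C$.
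> 2. If the drawn patterns have total width above $2K$, return the empty solution.
> 3. Let the *load* of an item be the number of drawn patterns containing it. Let $F$ be the set of items of load at least $c$, and $Z$ the set of items of load at least $c+1$.
> 4. For each item $i$, number the drawn patterns containing it $1,2,\dots$, and choose $r_i\in[k]$ uniformly and independently. *Mark* $i$ in those patterns whose number is congruent to $r_i$ modulo $k$.
> 5. For each drawn pattern $C$, let $X_C$ be the set of items marked in it, and do steps 6 and 7.
> 6. Look for $P\subseteq X_C\setminus F$ and $Q\subseteq X_C\setminus Z$ with $s(P)=s(Q)+s(Z\cap C)$.
> 7. If there are none, discard $C$. Otherwise remove $Q$ and $Z\cap C$ from $C$, and add a second copy of each item of $P$.
> 8. Apply Lemma 2.2 to the resulting list and return the sublist.

Figure 1: Rounding with $c$ copies of each item.

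**Lemma 3.3** *Algorithm $Round_c$ returns a $c$-solution of expected value at least $p\cdot\mathrm{LP}/8$.*

*Proof.* Step 7 preserves the size and class of a compartment. An item of load above $c$ is removed everywhere. An item of load $c$ is never duplicated. An item of load below $c$ is marked in at most one pattern, so it is duplicated at most once. Thus the output is a $c$-solution.

Condition on a pattern $C$ being drawn. An item $i\in C$ lies in at least $j$ other drawn patterns with probability at most $(\sum_{C'\ni i}px_{C'})^j/j!\le p^j/j!$. Whatever the other drawn patterns are, $X_C$ contains each item of $C$ independently with probability $1/k$. So Lemma 3.2 applies to $Z\cap C$ and $F\cap C$, with

$$\theta_F=\frac{p^{c-1}}{(c-1)!},\qquad \theta_Z=\frac pc\,\theta_F,\qquad \tau=\frac12\log\frac1p\ge2 .$$

By (1) we have $\theta_FL\le\tau/8$. Hence the sets of step 6 fail to exist with probability at most

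$$\frac18+\frac kc\cdot\frac{\tau2^{-\tau}}8\ \le\ \frac14. \tag{2}$$

Fix $i\in C$ and consider three more bad events:

- Another drawn pattern contains $i$. This has probability at most $p$.
- The item $i$ is marked in $C$. This has probability $1/k\le1/4$.
- The other drawn patterns have total width above $K$. This has probability at most $p$.

With conditional probability at least $3/8$, none of the four bad events occurs. In that case $i$ is in the list given to step 8, and $C$ is the only drawn pattern containing $i$.

For fixed $i$, these good events are disjoint for different $C$. The expected value of the list is therefore at least $\sum_i v_i\sum_{C\ni i}\frac38px_C=\frac38p\cdot\mathrm{LP}$. Step 8 keeps a third of it. □

**Theorem 3.4** *For $c\ge2$, algorithm $Round_c$ runs in time polynomial in the input length, $B$ and $c$. It returns a $c$-solution of expected value at least $\mathrm{LP}/\alpha$, where*

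$$\alpha=O\big((\log B/\log\log B)^{1/(c-1)}\big).$$

*If $(c-2)!\ge L$, one can take $\alpha=128$.*

*Proof.* By Lemma 3.3 we can take $\alpha=8/p$. If $p=1/16$, this is $128$. Otherwise $2p$ violates (1). With $y=(2p)^{-(c-1)}\ge16$, the violation reads

$$y\log y<\frac{16L}{(c-2)!}.$$

This is impossible when $(c-2)!\ge L$. In general it gives $y=O(L/\log L)$, and $1/p=2y^{1/(c-1)}$. □

Only a small amount of overproduction is needed.

**Corollary 3.5** *Fix $\epsilon\in(0,1)$. In time polynomial in the input length and $B$, one can find a 2-solution of expected value $\Omega(\mathrm{LP}\cdot\log\log B/\log B)$ in which second copies form at most an $\epsilon$ fraction of the total size.*

*Proof.* Run $Round_2$ with $k=\lceil16/\epsilon\rceil$. Decrease $p$, if necessary, until $p\le\epsilon/16$ and $k\tau2^{-\tau}\le2$. Both conditions hold for all $p$ below a constant depending on $\epsilon$, and (1) and (2) remain valid.

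In step 7, also discard $C$ if $s(X_C\cup(F\cap C))>\epsilon s(C)$. By Markov's inequality this has conditional probability at most $(1/k+p)/\epsilon\le1/8$. The five bad events have total probability at most $1/4+2p+1/k+1/8\le5/8$, so the bound of Lemma 3.3 still holds.

Every item that occurs twice in the output belongs to $X_C\cup(F\cap C)$ for some retained $C$. Summing over these patterns bounds the size of the second copies. □

## 4 The Integrality Gap

All our lower bounds use one construction, which represents the edges of a graph by integers of polynomial magnitude.

### 4.1 Encoding Graphs by Sizes

Let $c\ge1$. A *block system* consists of a set $U$ of $N$ elements and $\chi\ge1$ *colors*. Each color $j$ has a family of pairwise disjoint $c$-subsets of $U$, called *blocks*, and a simple graph on these blocks. A set $Y\subseteq U$ is *free* if it does not contain two adjacent blocks.

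We turn a block system into an instance. Identify the blocks of each color with distinct numbers in $[N]$, and put

$$M=c(N+1)^6,\qquad B=2M^{5\chi}.$$

There are two kinds of items.

- Each edge $e=\beta\beta'$ of color $j$ gives an *edge item* of size $M^{5(j-1)}f_e(M)$, where $f_e(z)=(z+\beta)^2(z+\beta')^2$.
- Each $u\in U$ gives an *anchor* of size $B-s(D_u)$. Here $D_u$ is the set of edge items, of all colors, incident with a block that contains $u$.

All items have the same class, values equal sizes, $d=0$, $d_{\min}=d_{\max}=B$ and $K=NB$. The anchor of $u$ together with $D_u$ is a pattern $C_u$ of value $B$. The edge item $\beta\beta'$ lies in $C_u$ exactly when $u\in\beta\cup\beta'$.

**Lemma 4.1** *In a $c$-solution, every compartment contains exactly one anchor, and the set of elements whose anchors are used is free. Consequently $\mathrm{OPT}_c\le cB\max\{|Y|:Y\text{ free}\}$.*

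*Proof.* Let $D$ be a multiset of edge items with multiplicities at most $c$. Let $f_{D,j}$ be the sum of $f_e$ over its members of color $j$. There are fewer than $c(N+1)^2$ such members, and each $f_e$ has non-negative coefficients bounded by $f_e(1)\le(N+1)^4$. Thus all coefficients of $f_{D,j}$ are below $M$.

It follows that these coefficients are the base-$M$ digits of $s(D)$, and that $s(D)<M^{5\chi}=B/2$. In particular, every anchor has size above $B/2$. So each compartment consists of exactly one anchor, say that of $u$, and a multiset $D$ with $s(D)=s(D_u)$.

Suppose that $u$ lies in a block $\beta$ of color $j$. Comparing digits gives

$$f_{D,j}=\sum_{e\text{ incident with }\beta}f_e .$$

The right side vanishes at $z=-\beta$. Each $f_e$ is non-negative there, and it vanishes only if $e$ is incident with $\beta$. Hence all members of $D$ of color $j$ are incident with $\beta$. Comparing the coefficients of $z^4$ shows that there are exactly $\deg\beta$ of them.

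If the anchors of all $c$ elements of $\beta$ are used, choose one compartment for each. Together they contain $c\deg\beta$ copies of the $\deg\beta$ edges at $\beta$, so they contain all $c$ copies of every such edge. If the same held for an adjacent block $\beta'$, which is disjoint from $\beta$, then the item $\beta\beta'$ would occur $2c$ times. So the set is free.

The last assertion holds because each anchor occurs at most $c$ times and each compartment has value at most $B$. □

### 4.2 The Gap Instances

**Theorem 4.2** *With one copy, the largest ratio $\mathrm{LP}/\mathrm{OPT}$ on instances with at most $n$ items is $\Theta(\sqrt n)$. Moreover, $\Omega(B^{1/30})\le\gamma_1(B)\le25B$.*

*Proof.* The upper bounds are Theorem 2.3. For the lower bounds, take one color, the $N$ singletons as blocks, and the complete graph. Then $n\le N^2$, $B=2(N+1)^{30}$ and $\mathrm{OPT}=B$. Setting every $x_{C_u}=1/2$ gives $\mathrm{LP}\ge NB/2$. □

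**Theorem 4.3** *For every fixed $c\ge2$,*

$$\gamma_c(B)=\Theta\big((\log B/\log\log B)^{1/(c-1)}\big).$$

*For every constant $\alpha\ge128$, the least $c$ with $\gamma_c(B)\le\alpha$ is $\Theta(\log\log B/\log\log\log B)$.*

*Proof.* Both upper bounds follow from Theorem 3.4.

Let $g\ge c$ be an integer and put $\chi=cg^{c-1}$. A $c$-subset of $[g]$ meets fewer than $\chi$ others. So we can color these subsets greedily with $\chi$ colors, in such a way that subsets of the same color are disjoint.

Let $U=[\chi]\times[g]$. The blocks of color $j$ are the sets $\{r\}\times T$, where $r\in[\chi]$ and $T$ has color $j$. Any two blocks of the same color are adjacent.

Each edge item lies in $2c$ of the patterns $C_u$. Setting $x_{C_u}=1/(2c)$ therefore gives $\mathrm{LP}\ge\chi gB/(2c)$.

A free set $Y$ contains at most one block of each color, and so at most $\chi$ blocks. If $Y$ has $y_r$ elements in $\{r\}\times[g]$, it contains at least $y_r-c+1$ blocks there. Hence $|Y|\le\chi+(c-1)\chi=c\chi$. By Lemma 4.1 and the definition of $B$,

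$$\frac{\mathrm{LP}}{\mathrm{OPT}_c}\ge\frac g{2c^3},\qquad \log B=O(c^2g^{c-1}\log g),$$

with an absolute constant in the second bound. For fixed $c$, taking $g$ as large as a given bound on $B$ permits proves the first claim.

For the second claim, take $g=c^4$. The ratio is at least $c/2$, while $\log\log B=O(c\log c)$. So $\gamma_c(B)$ tends to infinity when $c$ is a small constant multiple of $\log\log B/\log\log\log B$. Since $\gamma_c$ is non-increasing in $c$, the claim follows. □

## 5 Inapproximability in Pseudo-Polynomial Time

### 5.1 One Copy

**Theorem 5.1** *For every $\epsilon>0$, it is NP-hard to approximate G-KNAPSACK within $n^{1/2-\epsilon}$, or within $B^{1/30-\epsilon}$, even when all numbers are written in unary.*

*Proof.* Given a graph $G$ on $N$ vertices, use the construction with $c=1$, one color, singleton blocks and the graph $G$. Then $n\le N^2$, $B=2(N+1)^{30}$, and all numbers are polynomial in $N$.

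An independent set $Y$ gives the solution $(C_u)_{u\in Y}$, of value $B|Y|$. Conversely, by Lemma 4.1, the anchors of a solution of value $By$ form an independent set of size $y$. Approximating the maximum independent set within $N^{1-\eta}$ is NP-hard for every $\eta>0$ [20], and the theorem follows. □

### 5.2 Several Copies

We now need instances that either have a good solution with one copy or have no good solution with $c$ copies. We use the following result.

**Theorem 5.2 (Chan [4])** *Fix $q\ge3$, $\eta>0$ and a finite abelian group $G$. Let $H$ be a proper subgroup of $G^q$ whose uniformly random element has uniform, pairwise independent coordinates. Consider lists of constraints, each requiring a $q$-tuple of variables to lie in a given coset of $H$. It is NP-hard to distinguish lists in which a $1-\eta$ fraction can be satisfied from lists in which at most a $|H|/|G|^q+\eta$ fraction can be satisfied.*

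Fix $c\ge2$ and $0<\epsilon<1/(c-1)$. Choose an integer $q\ge8/\epsilon$ and a prime $b\ge(4cq)^2$. Apply the theorem with

$$G=\mathbb F_b,\qquad H=\{(y+lz)_{l\in[q]}:y,z\in\mathbb F_b\},\qquad \eta=b^{2-q}.$$

Let $m$ be the number of constraints, which we may assume is large. In a *yes-instance*, at least $m/2$ constraints can be satisfied. In a *no-instance*, at most $2b^{2-q}m$ can.

Let $W$ be the set of pairs consisting of a constraint and a satisfying assignment of its variables. Then $|W|\le b^2m$. We may assume $|W|\ge m/2$, since otherwise the answer is no. For $w\in W$, let $x_l(w)$ be its $l$-th variable and $a_l(w)$ the value assigned to it.

**Lemma 5.3** *In a no-instance, let $\Lambda(l,x)\subseteq\mathbb F_b$ have fewer than $2c$ elements for each $l\in[q]$ and each variable $x$. Then at most $b^{2-q/2}m$ elements $w\in W$ satisfy $a_l(w)\in\Lambda(l,x_l(w))$ for all $l$.*

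*Proof.* Give each variable $x$ an independent uniform value from $\bigcup_l\Lambda(l,x)$, or any value if this set is empty. Each $w$ in question agrees with the assignment with probability at least $(2cq)^{-q}$. The number of agreeing elements of $W$ is the number of satisfied constraints. So there are at most $(2cq)^q\cdot2b^{2-q}m\le b^{2-q/2}m$ such elements. □

We now build a random block system. Put

$$t=\lceil\log\log m\rceil,\quad U=W^t,\quad N=|U|,\quad \rho=b^{-qt/2},\quad \Delta=\lceil(4c+4)\rho^{1-c}\ln N\rceil .$$

A *position* is a pair $\pi=(r,l)\in[t]\times[q]$. At this position, the element $u=(w_1,\dots,w_t)$ has variable $x_l(w_r)$ and value $a_l(w_r)$. Each position partitions $U$ into nonempty *cells*, according to the variable. A cell $V$ splits further into sets $V_a$, according to the value $a$. Every cell has at least $|W|^{t-1}\ge m/2$ elements.

For each position, each of its cells $V$, each value $a$ and each $\delta\in[\Delta]$, choose an independent uniformly random injection $\varphi_{V,a,\delta}:V_a\to[|V|]$.

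A color is a tuple $(\pi,\delta,T,T')$, where $T$ and $T'$ are disjoint $c$-subsets of $\mathbb F_b$. Let $V$ be a cell of $\pi$. Whenever a number lies in the image of $\varphi_{V,a,\delta}$ for all $a\in T$, its $c$ preimages form a *$T$-block* of this color. The $T'$-blocks are defined in the same way. We join each $T$-block to each $T'$-block of the same cell.

The blocks of a color are disjoint, and there are $\chi\le tq\Delta b^{2c}$ colors.

**Lemma 5.4** *With probability $1-o(1)$ as $m\to\infty$, the following holds. For every free set $Y$ and every cell $V$, fewer than $2c$ values $a$ satisfy $|Y\cap V_a|\ge\rho|V|$.*

*Proof.* Fix a cell $V$ and put $\nu=|V|$ and $\mu=\lceil\rho\nu\rceil$. Fix disjoint $c$-sets $T,T'$ and sets $Y_a\subseteq V_a$ of size $\mu$, for $a\in T\cup T'$. We bound the probability that $\bigcup_aY_a$ is free.

For a given $\delta$, the images of the $Y_a$ are independent uniform $\mu$-subsets of $[\nu]$. Such a subset is obtained by taking each number independently with probability $\mu/\nu$ and conditioning on the size being $\mu$. This is the most likely size, so the condition has probability at least $1/(\nu+1)$. Hence the images for $a\in T$ have no common element with probability at most

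$$(\nu+1)^c\big(1-(\mu/\nu)^c\big)^\nu\le(\nu+1)^c\exp(-\rho^{c-1}\mu).$$

The same holds for $T'$. Since $1/\rho$ is polylogarithmic in $m$, we have $\rho^{c-1}\mu\ge\rho^c\nu\ge\sqrt\nu$ for large $m$. So the sum of the two bounds is at most $\exp(-\rho^{c-1}\mu/2)$.

If both intersections are nonempty for some $\delta$, the union contains two adjacent blocks. It is therefore free with probability at most

$$\exp(-\Delta\rho^{c-1}\mu/2)\le N^{-(2c+2)\mu}.$$

There are at most $N^{2c\mu}$ choices of the sets $Y_a$, and at most $tqNb^{2c}$ choices of $(V,T,T')$. The total failure probability is at most $tqb^{2c}/N=o(1)$. □

**Theorem 5.5** *Fix $c\ge2$ and $0<\epsilon<1/(c-1)$. Unless $NP\subseteq BPTIME(2^{\mathrm{polylog}})$, no randomized pseudo-polynomial algorithm for G-KNAPSACK has ratio $(\log B)^{1/(c-1)-\epsilon}$ with $c$ copies.*

*Proof.* Encode the block system as in Section 4.1.

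In a yes-instance, take an assignment satisfying at least $m/2$ constraints, and let $W_0\subseteq W$ be the set of elements that agree with it. At the position of their color, the $2c$ elements of two adjacent blocks have the same variable and pairwise different values. At most one of them is in $W_0^t$. So the patterns $C_u$ with $u\in W_0^t$ are disjoint, and

$$\mathrm{OPT}\ge B(m/2)^t. \tag{3}$$

In a no-instance, assume the conclusion of Lemma 5.4 and let $Y$ be free. Call a value $a$ *popular* in a cell $V$ if $|Y\cap V_a|\ge\rho|V|$. At most $tq\cdot b\rho N$ elements of $Y$ have an unpopular value at some position.

For each $r\in[t]$, the popular values at the positions $(r,l)$ form lists as in Lemma 5.3. Hence at most $(b^{2-q/2}m)^t=\rho(b^2m)^t$ elements of $U$ have only popular values. Since $N\le(b^2m)^t$, Lemma 4.1 gives

$$\mathrm{OPT}_c\le\Phi:=cB(1+tqb)\,\rho\,(b^2m)^t. \tag{4}$$

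For large $m$ we have $2c(1+tqb)2^t\le b^t$. So the right side of (3) is at least

$$2\Phi\,b^{-3t}/\rho=2\Phi\,\rho^{-(1-6/q)}.$$

Next we bound $B$. Since $\log N=O(t2^t)$, for large $m$ we have

$$\log B=O(\chi\log N)=O(t^34^t\rho^{1-c})\le b^t\rho^{1-c}\le\rho^{-(c-1)(1+2/q)}.$$

Using $\epsilon\ge8/q$, we obtain

$$(\log B)^{1/(c-1)-\epsilon}\le\rho^{-(1+2/q)(1-\epsilon)}\le\rho^{-(1-6/q)}.$$

On a yes-instance, an algorithm with the stated ratio thus has expected value at least $2\Phi$. No solution has value above $NB$, so the output exceeds $\Phi$ with probability at least $\Phi/(NB)\ge\rho$. On a no-instance for which (4) holds, the output never exceeds $\Phi$.

Therefore $O(1/\rho)$ runs distinguish the two cases with bounded error. The number of items and all numbers in the instance are at most $2^{\mathrm{polylog}\,m}$, so the whole procedure takes quasi-polynomial time. □

## 6 Conclusion

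With a minimum filling, G-KNAPSACK has the approximation threshold of general set packing, even when the numbers are small. A second copy of each item reduces the gap from polynomial to logarithmic in the compartment size, and for each fixed $c\ge2$ we found its exact order.

Two quantitative questions remain. For one copy, we located the exponent of $B$ in the gap only between $1/30$ and $1$. For $c\ge2$, the hardness result matches the algorithm in the exponent of $\log B$, but not in lower-order factors.
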